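\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\te}{\theta}
\newcommand{\Te}{\Theta}
\newcommand{\h}{\widehat}
\newcommand{\eps}{\varepsilon}

\newtheorem{Theorem}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Example}{Example}

\title{Guaranteed variances in GUE-implementations\\ of truthful reporting}
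\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Guaranteed Utility Equilibrium (GUE) protects the expected utility of a truthful agent against every joint strategy of the others. Csóka and Viczián found the GUE-implementation of an efficient policy that has the least total utility variance when everybody is truthful. We ask which variances can themselves be guaranteed. We assume finite, independent types with full support, simultaneous reports and balanced transfers.

If a problem is repeated $T$ times with i.i.d.\ states, the least total guaranteed variance is $VT+\kappa\log T+O(1)$, where $VT$ is the truthful minimum and $\kappa$ is the value of an explicit quadratic program. The rule that attains this lets the agents' risk shares respond to past reports. Without such memory the loss can be large: for one period, $N$ agents and efficient total payoff in $[0,1]$, the worst case is of order $N/\log^2N$, although $V\le1/4$. For Markovian problems whose efficient policy is stationary outside a bounded number of final periods, we characterize the long-run variances per period that can be guaranteed. There the truthful minimum can be out of reach.
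\end{abstract}

\section{Introduction}

In a Guaranteed Utility Equilibrium (GUE), every agent can secure his equilibrium expected utility on his own, and these guarantees together exhaust the available surplus \citep{GUE}. The Guaranteed Utility Mechanism (GUM) of \citet{CLRT} makes truthful reporting such an equilibrium in dynamic social choice problems. An agent who enters this mechanism needs no theory of how the others will behave.

Many transfer rules give the same guarantees, and \citet{CV} choose among them by risk. They prove that a symmetrized GUM, modified to share the effect of the public state equally, minimizes the sum of the agents' utility variances. We call this rule \emph{sym-GUM}, with the modification always included. Their variances are computed under truthful reporting by everybody. The mean of an agent's utility is therefore guaranteed, but its variance is not. In fact, if $i$ is truthful, the others can often raise his variance under sym-GUM by a constant in every period.\bigskip

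This paper asks how small a variance can be guaranteed in the same sense as the mean. The \emph{guaranteed variance} of an agent is the largest variance of his total utility that the others can cause while he is truthful. We work with finite types and full support, and give three answers.

First, for Markovian problems with an eventually stationary efficient policy, we characterize the long-run guaranteed variances per period (Theorem~\ref{thm:rates}). Each weighting of the agents gives one linear inequality, whose constant is the value of a Markov decision problem controlled by the agents of weight zero.

Second, for repeated problems, the truthful minimum $VT$ can be guaranteed up to a logarithmic term, and we determine that term: the optimum is $VT+\kappa\log T+O(1)$ (Theorem~\ref{thm:main}). Either $\kappa=0$ and sym-GUM is exactly optimal, or $\kappa>0$ and sym-GUM loses an amount linear in $T$.

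Third, for a single period with efficient total payoff in $[0,1]$, the largest possible value of the optimum is of order $N/\log^2N$ (Theorem~\ref{thm:static}). This measures what can be lost by treating the periods separately.

The following example shows how a dependence on past reports helps.

\begin{Example}[A repeated allocation problem]\label{ex:intro}
In each of $T$ periods, one of two agents receives a good. Their values are independent fair bits $\te^1,\te^2\in\{0,1\}$, drawn anew in every period, and the good goes to an agent with the highest report. With $e^i=2\h\te^i-1$, the reported total payoff of a period is $\frac34+\frac14(e^1+e^2-e^1e^2)$. Given shares $a^1+a^2=1$, balanced transfers can give a truthful agent $i$ the utility
\[
\frac38+\frac{e^i(1-a^ie^j)}4,
\]
where $j$ is the other agent. Its mean is $3/8$ whatever $j$ reports.

\paragraph{Fixed shares.} Sym-GUM has $a^i=1/2$. The variance of $i$ is $5/64$ per period if $j$ is truthful, and $9/64$ if $j$ always reports $0$.

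\paragraph{Adaptive shares.} Start from $a^i=1/2$, and after period $t$ add $(e^j-e^i)/n$ to $a^i$, where $n=T-t+1$. For either value of $e^j$, averaging over a truthful $e^i$ gives
\[
(1-a^ie^j)^2+n\,\E\Big(a^i+\frac{e^j-e^i}{n}\Big)^2=1+(n+1)(a^i)^2+\frac2n .
\]
This telescopes. Against every strategy of $j$, the variance of the total utility of $i$ is at most $\frac{5T+1}{64}+\frac18\sum_{n\le T}\frac1n$. The sums over the two agents, rounded up, are as follows.
\begin{center}
\begin{tabular}{l|ccc}
 & $T=10$ & $T=100$ & $T=1000$\\ \hline
sym-GUM, everybody truthful & $1.57$ & $15.63$ & $156.25$\\
sym-GUM, guaranteed & $2.82$ & $28.13$ & $281.25$\\
adaptive shares, guaranteed (at most) & $2.33$ & $16.96$ & $158.16$
\end{tabular}
\end{center}
By Theorem~\ref{thm:main}, the total $\frac5{32}T+\frac14\log T$ is optimal up to a bounded term.
\end{Example}

Several of our tools come from elsewhere. The proof of Theorem~\ref{thm:rates} applies the telescoping payments of GUM to squared utility increments, and then uses the approachability argument of \citet{Blackwell}. Descriptions by one program for each direction are familiar from repeated and stochastic games \citep{FL,HSTV}. The adaptive rule is a promised-utility construction in which variance is promised. Such constructions are used for allocation without money by \citet{BGS} and \citet{BJ}, and the latter relate the loss to the smoothness of the feasible set. The transfer-free GUM excludes agents whose virtual payments become implausible \citep{CLRT,PriorFree}. Appendix~F.1 of \citeauthor{Noisy} obtains a logarithmic loss by keeping a vector account for each agent and spreading its entries over the remaining periods. These allocation mechanisms provide incentives by altering decisions. Here the decisions and the guaranteed means stay exactly the same, and only risk is moved. Theorem~\ref{thm:static} rests on the influence inequality of \citet{KKL}, in the form due to \citet{Keller}.\bigskip

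As in \citet{CV}, risk is a secondary objective of the designer, and incentives are evaluated by expected utility. We do not study the variance of transfers. In the first two theorems the problem, including $N$, is fixed while $T$ grows.

\section{The Setup}

We use the model of \citet{CV}. The agents are $\I=\{1,\dots,N\}$ and the periods are $0,\dots,T$. The state $\te_t$ lies in a finite set $\Te=\prod_{i=0}^N\Te^i$. Its coordinate $\te_t^0$ is public, and $\te_t^i$ is the private type of agent $i$. The initial state is fixed and known. After a decision $x_t$ from a finite set $X$, the next state has distribution
\[
\mu(\te_t,x_t)=\mu^0(\te_t^0,x_t)\times\prod_{i\in\I}\mu^i(\te_t^0,\te_t^i,x_t).
\]
\textbf{We assume throughout that every $\mu(\te,x)$ has full support.}

\paragraph{Timing.} In period $t\ge1$, the agents see the public state and their own types, and then report simultaneously. The reported state is $\h\te_t$, with $\h\te_t^0=\te_t^0$ and $\h\te_0=\te_0$. The decision $x_t$ and the transfers $y_t^i$ are functions of the public history $h_t=(\h\te_1,\dots,\h\te_t)$, and $\sum_iy_t^i=0$.

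\paragraph{Utilities.} The utility of agent $i$ is $\sum_t[u^i(\te_t^i,x_t)+y_t^i]$. If he is truthful, it is a function $U^i$ of $h_T$.

\paragraph{Attacks.} An \emph{attack on $i$} is a mixed coordinated strategy of all the other agents, played against the truth-telling of $i$. The attackers may use their own types, the public history and the current public state.

\paragraph{Conventions.} We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm, and $\osc g=\max g-\min g$. Positive constants $c,C$ may change from line to line. They may depend on the problem, but not on $T$ or on the attack.

\subsection{Fair functions and splits}

Fix a product distribution on $\Te$. For $H\subseteq\I$, let $\cE_H$ integrate out the types of the agents in $H$, and let $\cE_i=\cE_{\{i\}}$.

\begin{Def}[Splits]
A function $g:\Te\to\R$ is \emph{$i$-fair} if $\E g=0$ and $\cE_ig$ depends only on $\te^0$. A \emph{split} of a function $D$ is a family $(\Delta^i)_{i\in\I}$ with $\sum_i\Delta^i=D$ in which each $\Delta^i$ is $i$-fair.
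\end{Def}

In period $t$, fairness refers to the anticipated distribution $\mu(\h\te_{t-1},x_{t-1})$. Under an attack on $i$ and given $h_{t-1}$, both $\te_t^0$ and $\te_t^i$ have their anticipated distributions, and $\te_t^i$ is independent of the rest of $\h\te_t$. Hence
\begin{equation}\label{eq:fair}
\E[g(\h\te_t)\mid h_{t-1}]=0\qquad\text{for every $i$-fair $g$ and every attack on $i$.}
\end{equation}
The identity behind GUM is
\begin{equation}\label{eq:tele}
g-\cE_Hg=\sum_{j\in H}\Gamma_j^Hg,\qquad \Gamma_j^H=(1-\cE_j)\,\cE_{\{l\in H:\,l>j\}},
\end{equation}
where $\Gamma_j^Hg$ is $j$-fair. We also use the decomposition of \citet{Hoeffding},
\[
g=\sum_{A\subseteq\I}g_A,\qquad g_A=\prod_{j\in A}(1-\cE_j)\,\cE_{\I\setminus A}\,g,
\]
whose terms are orthogonal conditionally on $\te^0$. If $g$ is $i$-fair, then $g_A=0$ for every nonempty $A$ not containing $i$.

\section{Fixing the decision policy, defining guaranteed variance}

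For each $T$, fix a pure decision policy that maximizes expected total payoff under truthful reporting. A transfer rule is a \emph{GUE-implementation} of truthful reporting if no attack on any agent gives him less expected utility than he has when everybody is truthful.

\begin{Def}[Guaranteed variance]
The \emph{guaranteed variance} $R^i$ of agent $i$ is the supremum of $\Var(U^i)$ over all attacks on $i$. We write $R_T^*$ for the infimum of $\sum_iR^i$ over GUE-implementations. A vector $r\in\R_+^N$ is \emph{guaranteeable} if there are GUE-implementations, one for each $T$, with $R^i\le r_iT+o(T)$ for every $i$.
\end{Def}

Let $\Upsilon_t$ be the expectation of the total payoff of all agents in all periods, given $h_t$, under truthful reporting. Call $D_t=\Upsilon_t-\Upsilon_{t-1}$ the \emph{surprise} of period $t$. A \emph{splitting rule} chooses after every $h_{t-1}$ a split $(\Delta_t^i)_i$ of $D_t$, viewed as a function of $\h\te_t$.

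\begin{Lemma}[GUE-implementations are splitting rules]\label{lem:normal}
The utilities generated by GUE-implementations are exactly those of the form $U^i=c^i+\sum_{t=1}^T\Delta_t^i$, where $\Delta$ is a splitting rule and the constants $c^i$ sum to $\Upsilon_0$. Moreover,
\begin{equation}\label{eq:R}
R^i=\sup_{\text{attacks on }i}\ \E\sum_{t=1}^T(\Delta_t^i)^2 .
\end{equation}
\end{Lemma}
\begin{proof}
By \citet[Propositions~2 and~3]{CV}, under full support a balanced rule is a GUE-implementation if and only if the truthful expectation of $U^i$ given $h_{t-1}$ and $\te_t^0$ is unchanged by also conditioning on the period-$t$ types of the others, for all $i$ and $t$. This says that the increments $\Delta_t^i$ of the martingale $\E[U^i\mid h_t]$ are $i$-fair. Budget balance makes them sum to $D_t$. Conversely, utilities of the stated form sum to the reported total payoff, so balanced transfers in period $T$ realize them. By \eqref{eq:fair}, the $\Delta_t^i$ are martingale differences under every attack on $i$, which gives \eqref{eq:R}.
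\end{proof}

\paragraph{Stationarity.} We assume that the policy is \emph{eventually stationary}: there are $\pi:\Te\to X$ and $t_0$, independent of $T$, such that $x_t=\pi(\h\te_t)$ whenever $t\le T-t_0$. For instance, if decisions do not affect transitions, one can take $t_0=0$ and let $\pi$ maximize the current total payoff.

For $\sigma\in\Te$, let $p_\sigma=\mu(\sigma,\pi(\sigma))$, with expectation $\E_\sigma$. Put $w(\te)=\sum_iu^i(\te^i,\pi(\te))$, let $\overline w$ be its stationary mean, and let $b$ solve
\[
b(\sigma)-\E_\sigma b=w(\sigma)-\overline w\qquad(\sigma\in\Te).
\]

\begin{Lemma}[Stationary surprises]\label{lem:reduction}
The set of guaranteeable vectors does not change if, in the definition of splitting rules and in \eqref{eq:R}, we take $x_t=\pi(\h\te_t)$ and $D_t=b(\h\te_t)-\E_{\h\te_{t-1}}b$ for all $t$.
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:reduction}.
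\end{proof}

We make this replacement from now on. A problem is \emph{repeated} if $\mu(\te,x)=p$ does not depend on $\te$ or $x$. Then we can take $b=w$, and the replacement changes nothing at any horizon. The arguments of the next two sections use only the distributions $p_\sigma$ and the function $b$, and apply to any such function.

\section{Characterization of guaranteeable variances}

\subsection{Weighted splits}

Let $\lambda\in\R_+^N$ be nonzero. Write $S=\{i:\lambda_i>0\}$ and $K=\I\setminus S$. For nonempty $A\subseteq\I$, let
\[
\lambda_A=\Big(\sum_{j\in A}\frac1{\lambda_j}\Big)^{-1}\quad\text{if }A\subseteq S,\qquad\lambda_A=0\quad\text{otherwise.}
\]
A \emph{tilt} at $\sigma$ is a function $q(\te^0,\te^K)\ge0$ with $\cE_Kq=1$ under $p_\sigma$. When the agents in $S$ are truthful, the agents in $K$ can give the next reported state the distribution $qp_\sigma$ by ignoring their types and randomizing. Put
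\[
\omega_q=\frac1{\cE_K(1/q)} .
\]
This is a function of $\te^0$, taken to be $0$ where $q(\te^0,\cdot)$ has a zero. By Jensen's inequality, $\omega_q\le1$.

\begin{Lemma}[The best split against a known tilt]\label{lem:weighted}
The minimum of $\E_\sigma[q\sum_i\lambda_i(\Delta^i)^2]$ over the splits of $b-\E_\sigma b$ is
\begin{equation}\label{eq:phi}
\phi_\sigma(\lambda,q)=\lambda_\I\Var_\sigma(b_\emptyset)+\sum_{\emptyset\ne A\subseteq S}\lambda_A\,\E_\sigma[\omega_qb_A^2],
\end{equation}
where $b$ is decomposed with respect to $p_\sigma$.
\end{Lemma}
\begin{proof}
We suppress $\sigma$. Write $\Delta^i=\Delta^i_\emptyset+G^i$, so that $\cE_iG^i=0$. For $i\in S$, the tilt does not depend on $\te^i$, and Cauchy--Schwarz gives $\cE_K[q(G^i)^2]\ge\omega_q(\cE_KG^i)^2$. Therefore
\[
\E[q(\Delta^i)^2]=\E(\Delta^i_\emptyset)^2+\E[q(G^i)^2]\ge\E(\Delta^i_\emptyset)^2+\sum_{i\in A\subseteq S}\E[\omega_q(\Delta_A^i)^2].
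\]
We have $\sum_i\Delta^i_\emptyset=b_\emptyset-\E b$, and $\sum_{i\in A}\Delta_A^i=b_A$ for $A\neq\emptyset$. The inequality $\sum_{i\in A}\lambda_ia_i^2\ge\lambda_A(\sum_{i\in A}a_i)^2$ now gives the lower bound.

For equality, let $\alpha=\omega_q/q$. At those $\te^0$ where $q$ has zeros, let $\alpha(\te^0,\te^K)$ instead be supported on the zeros, with $\cE_K\alpha=1$. In both cases $\cE_K\alpha=1$ and $\cE_K[q\alpha^2]=\omega_q$. For $i\in S$ take
\[
G^i=\alpha\sum_{i\in A\subseteq S}\frac{\lambda_A}{\lambda_i}\,b_A .
\]
Share $b_\emptyset-\E b$ in the proportions $\lambda_\I/\lambda_i$ if $K=\emptyset$, and give it to a member of $K$ otherwise. The remainder $b-b_\emptyset-\alpha(\cE_Kb-b_\emptyset)$ is annihilated by $\cE_K$, so \eqref{eq:tele} distributes it fairly within $K$.
\end{proof}

For $K=\emptyset$, the proportions $\lambda_A/\lambda_i$ are those of a weighted Shapley value \citep{KS}. For $K\ne\emptyset$, the factor $\omega_q$ shows that a known distortion of the reports can only lower the current risk of $S$. It may nevertheless lead to states with higher risk. This trade-off is described by the operator
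\[
(\B_\lambda\beta)(\sigma)=\max_q\big\{\phi_\sigma(\lambda,q)+\E_\sigma[q\beta]\big\},\qquad\beta:\Te\to\R .
\]
It is monotone and convex, and it commutes with adding constants. By Appendix~\ref{app:limit}, the limit
\begin{equation}\label{eq:rho}
\rho(\lambda)=\lim_{n\to\infty}\frac{(\B_\lambda^n0)(\sigma)}n
\end{equation}
exists and does not depend on $\sigma$.

\subsection{Necessary condition}

\begin{Proposition}\label{prop:nec}
If $r$ is guaranteeable, then $\lambda\cdot r\ge\rho(\lambda)$ for every probability vector $\lambda$.
\end{Proposition}
\begin{proof}
Let the agents in $S$ be truthful, and let $K$ use the optimal tilts of the $T$-period decision problem with rewards \eqref{eq:phi}. This play is an attack on each $i\in S$. By \eqref{eq:R} and Lemma~\ref{lem:weighted}, every splitting rule has $\sum_i\lambda_iR^i\ge(\B_\lambda^T0)(\te_0)$. Divide by $T$.
\end{proof}

\subsection{Sufficient condition}

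\begin{Proposition}\label{prop:suff}
If $\lambda\cdot r\ge\rho(\lambda)$ for every probability vector $\lambda$, then $r$ is guaranteeable.
\end{Proposition}
\begin{proof}
Fix $\eps>0$. We first construct a plan for one probability vector $\lambda$. Let $\beta=\frac1n\sum_{k=0}^{n-1}\B_\lambda^k0$. By convexity, for large $n$,
\[
\B_\lambda\beta\le\beta+\tfrac1n\B_\lambda^n0<\beta+\lambda\cdot r+\eps .
\]
Fix $\sigma$, and for a split $\Delta$ write $F=\sum_i\lambda_i(\Delta^i)^2+\beta$. The quantity $\E_\sigma[qF]$ is convex in $\Delta$ and linear in $q$, and the tilts form a compact convex set. By the minimax theorem and Lemma~\ref{lem:weighted}, some split $\Delta_\sigma$ satisfies
\[
\E_\sigma\overline F=\max_q\E_\sigma[qF]\le\beta(\sigma)+\lambda\cdot r+\eps,\qquad\text{where }\overline F(\te^0)=\max_{\te^K}\cE_SF .
\]
The function $\overline F-\E_\sigma\overline F$ is fair for every agent. Together with \eqref{eq:tele}, this gives $i$-fair functions $Z_\sigma^i$, equal to zero for $i\in K$, with
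\[
\sum_i\lambda_iZ_\sigma^i=(F-\cE_SF)+(\overline F-\E_\sigma\overline F).
\]
Then $F-\sum_i\lambda_iZ_\sigma^i\le\E_\sigma\overline F$ pointwise. Define the \emph{charge} of agent $i$ by
\[
g_i(\sigma,\te)=\Delta_\sigma^i(\te)^2-Z_\sigma^i(\te)-r_i-3\eps .
\]
We have shown that $\lambda\cdot g(\sigma,\te)\le\beta(\sigma)-\beta(\te)-2\eps$. So for every $\lambda'$ in a neighborhood of $\lambda$,
\begin{equation}\label{eq:plan}
\lambda'\cdot g(\sigma,\te)\le\beta(\sigma)-\beta(\te)-\eps\qquad\text{for all }\sigma,\te .
\end{equation}

Finitely many of these neighborhoods cover the probability simplex. Keep the corresponding plans, and choose an integer $\ell\ge1$ with $\ell\eps\ge\osc\beta$ for each of them. Divide time into blocks of $\ell$ periods. At the start of a block, let $Y$ be the sum of all previous charge vectors $g(\h\te_{t-1},\h\te_t)$, and let $Y^+$ be its positive part. Throughout the block, use a plan whose neighborhood contains the normalization of $Y^+$, or any plan if $Y^+=0$. By \eqref{eq:plan}, the total charge $G$ of a complete block satisfies $Y^+\cdot G\le0$. Hence
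\[
|(Y+G)^+|^2\le|Y^++G|^2\le|Y^+|^2+C_\eps .
\]
It follows that along \emph{every} sequence of reports, each agent's total charge is at most $C_\eps\sqrt T$. Under an attack on $i$, the terms $Z^i$ have mean zero by \eqref{eq:fair}. Thus $R^i\le(r_i+3\eps)T+C_\eps\sqrt T$. Finally, let $\eps$ tend to zero slowly with $T$.
\end{proof}

The two propositions give the following result.

\begin{Theorem}[Guaranteeable variances]\label{thm:rates}
Under full support and eventual stationarity, $r$ is guaranteeable if and only if $\lambda\cdot r\ge\rho(\lambda)$ for every probability vector $\lambda$.
\end{Theorem}

\begin{Corollary}[Repeated problems]\label{cor:repeated}
In a repeated problem, $r$ is guaranteeable if and only if some split of $w-\E w$ has $\E(\Delta^i)^2\le r_i$ for all $i$.
\end{Corollary}
\begin{proof}
Nothing depends on $\sigma$, and $\omega_q\le1$, so $\rho(\lambda)=\phi(\lambda,1)$. The vectors described in the statement form a closed, convex, upward closed set. By Lemma~\ref{lem:weighted}, the minimum of $\lambda\cdot r$ over this set is $\phi(\lambda,1)$, so these inequalities define it.
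\end{proof}

Outside repeated problems, the inequalities with $K\neq\emptyset$ can exclude the truthful minimum.

\begin{Example}[Why the truthful minimum need not be guaranteeable]
Let $N=2$, with no public state. The decisions are ``safe'' and ``risky''. The type of agent 1 is one of the two decisions, drawn uniformly in each period. His payoff is $0$ if it is chosen and $-1$ otherwise. The type of agent 2 lies in $\{-1,0,1\}$ and equals his payoff. It has mean $0$, and its variance is $1/4$ after ``safe'' and $3/4$ after ``risky''.

The efficient policy follows agent 1, and $b=\te^2$. The least total variance under truthful reporting is $T/2+O(1)$. Now take $\lambda=(0,1)$, and let agent 1 report ``risky'' with probability $2/3$. Then $\omega_q=8/9$, so every guaranteeable vector has
\[
r_2\ge\frac89\Big(\frac23\cdot\frac34+\frac13\cdot\frac14\Big)=\frac{14}{27}>\frac12 .
\]
\end{Example}

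\section{Guaranteed Variance Minimization in Repeated Problems}

In this section the problem is repeated, and we determine $R_T^*$ up to a bounded term.

\subsection{Sym-GUM with adjustable shares}

Let $f_A=w_A$ for $\emptyset\ne A\subsetneq\I$, and let $f_\I=w_\I+w_\emptyset-\E w$. These functions are orthogonal, they sum to $w-\E w$, and $f_A$ is $i$-fair for each $i\in A$. Put $m_A=\E f_A^2$. For $z\in\R^N$, let $\overline z_A$ be the average of $z$ over $A$. Then
\[
\Delta_z^i=\sum_{A\ni i}\frac{1-z_i+\overline z_A}{|A|}\,f_A
\]
is a split of $w-\E w$. Its truthful variances are
\begin{equation}\label{eq:Vz}
V_i(z)=\E(\Delta_z^i)^2=V_i-2(Lz)_i+Q_i(z),
\end{equation}
where
\[
V_i=\sum_{A\ni i}\frac{m_A}{|A|^2},\quad(Lz)_i=\sum_{A\ni i}\frac{m_A}{|A|^2}(z_i-\overline z_A),\quad Q_i(z)=\sum_{A\ni i}\frac{m_A}{|A|^2}(z_i-\overline z_A)^2 .
\]
The matrix $L$ is symmetric, and $\sum_iQ_i(z)=z^\top Lz$.

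Let $V=\sum_iV_i=\sum_Am_A/|A|$. By Lemma~\ref{lem:weighted} with equal weights, using $\Delta_0$ in every period attains the least truthful total variance, which is $VT$. That minimizer is unique up to constants \citep[Theorem~1 and Proposition~6]{CV}, so $\Delta_0$ is the split of \textbf{sym-GUM}.

\paragraph{The constant $\kappa$.} Join two agents if they belong to a common set $A$ with $m_A>0$. The kernel of $L$ consists of the vectors that are constant on each component of this graph. Let $\Z_i$ be the space of functions $g$ with $\cE_\I g=0$ that depend only on $\te^0$ and on the types of the \emph{other} agents in the component of $i$. Let $\Pi_i$ be the orthogonal projection onto $\Z_i$, and let $\Z=\prod_i\Z_i$.

The form $\E[\xi^\top L\xi]$ is positive definite on $\Z$. Indeed, if it vanishes, the functions $\xi_i$ coincide within each component. They then depend on no private type, so they are zero. Define
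\begin{equation}\label{eq:kappa}
\kappa=\max_{\xi\in\Z}\Big\{\sum_i\E[\xi_i(\Delta_0^i)^2]-\E[\xi^\top L\xi]\Big\}.
\end{equation}
The maximizer $\zeta$ is the unique solution in $\Z$ of the linear system
\begin{equation}\label{eq:foc}
\Pi_i\big[(\Delta_0^i)^2-2(L\zeta)_i\big]=0\qquad(i\in\I).
\end{equation}
With $\kappa_i=\E Q_i(\zeta)$, we obtain
\begin{equation}\label{eq:kappa2}
\sum_i\kappa_i=\E[\zeta^\top L\zeta]=\kappa,\qquad\sum_i\E[\zeta_i(\Delta_0^i)^2]=2\kappa .
\end{equation}
In Example~\ref{ex:intro}, $z^\top Lz=(z_1-z_2)^2/128$, $\zeta_i=-4e^j$ and $\kappa=1/4$.

The function $\zeta$ will play two roles. It is the direction in which the shares are updated, and it is the direction in which the attackers distort their reports in the lower bound.

\subsection{The adaptive rule}

If the graph has several components, then $f_\I=0$, and each component $H$ can split its own function $\sum_{\emptyset\ne A\subseteq H}f_A$, which involves no types outside $H$. We run the rule separately in each component. So in its description and analysis we assume that the graph is connected. Then $\Pi_i=\cE_i-\cE_\I$, and $F-\E F$ is $i$-fair exactly when $\Pi_iF=0$.

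\paragraph{The update.} Consider the following equations for $\xi\in\Z$:
\begin{equation}\label{eq:implicit}
\Pi_i\big[(\Delta_z^i)^2+\nabla V_i(z)\cdot\xi+\delta\,Q_i(\xi)\big]=0\qquad(i\in\I).
\end{equation}
At $(z,\delta)=(0,0)$, this is the nonsingular linear system \eqref{eq:foc}. By the implicit function theorem, there is $\eps_0>0$ such that for $\|z\|\le\eps_0$ and $0\le\delta\le\eps_0$ it has a solution $\xi(z,\delta)$ with
\begin{equation}\label{eq:close}
\|\xi(z,\delta)-\zeta\|\le C(\|z\|+\delta).
\end{equation}

\paragraph{The fallback rules.} Fix an agent $j$. The range of $L$ consists of all vectors with sum zero, so some $z$ has $(Lz)_i=1$ for all $i\ne j$. By \eqref{eq:Vz}, $V_i(\eps z)<V_i$ for all $i\ne j$ if $\eps>0$ is small. Corollary~\ref{cor:repeated} now gives $\eta>0$ and, for every $n\ge1$ and every $j$, an $n$-period splitting rule with
\begin{equation}\label{eq:fallback}
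R^i\le(V_i-\eta)n+C\quad(i\ne j),\qquad R^j\le Cn .
\end{equation}
We call it the \emph{fallback against $j$}.

\paragraph{Adaptive sym-GUM.} Fix an integer $n_0\ge1$ with $Nn_0^{-1/3}\le\eps_0$. If $T\le n_0$, use sym-GUM. Otherwise, give every agent $j$ an account $M_0^j=0\in\R^N$, and let $z_t=\sum_jM_t^j$. In period $t$, with $n=T-t$, proceed as follows.
\begin{enumerate}
\item Use the split $\Delta_{z_{t-1}}$.
\item With $\xi_t=\xi(z_{t-1},1/n)$, set $M_t^j=M_{t-1}^j+\frac1n(\Gamma_j^\I\xi_t)(\h\te_t)$ for every $j$.
\item If $\|M_t^j\|>n^{-1/3}$ for some $j$, \emph{blame} the first such agent and use the fallback against him for the remaining $n$ periods. Otherwise, if $n=n_0$, use sym-GUM for the remaining periods.
\end{enumerate}
Let $\tau$ be the period in which step 3 ends this procedure. For $t\le\tau$ we have $\|z_{t-1}\|\le Nn^{-1/3}\le\eps_0$, so $\xi_t$ is defined. By \eqref{eq:tele},
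\begin{equation}\label{eq:update}
z_t=z_{t-1}+\frac{\xi_t(\h\te_t)}n .
\end{equation}
This is a splitting rule, so it defines a GUE-implementation. In particular, being blamed does not reduce the expected utility of a truthful agent.

\begin{Theorem}[Guaranteed variance minimization]\label{thm:main}
Consider a repeated problem with full support.
\begin{enumerate}[label=(\roman*)]
\item Adaptive sym-GUM has $R^i\le V_iT+\kappa_i\log T+C$ for every agent $i$.
\item Every GUE-implementation has $\sum_iR^i\ge VT+\kappa\log T-C$. Hence
\[
R_T^*=VT+\kappa\log T+O(1).
\]
\item If $\kappa=0$, sym-GUM has $\sum_iR^i=VT=R_T^*$. If $\kappa>0$, it has $\sum_iR^i=V'T$ with $V'>V$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Fix an attack on $i$, and for $t\le\tau$ let
\[
P_t=\sum_{s\le t}(\Delta_s^i)^2+(T-t)V_i(z_t).
\]
Take a history $h_{t-1}$ after which the procedure is still running, and write $n=T-t$ and $z=z_{t-1}$. Since $V_i(\cdot)$ is quadratic, \eqref{eq:update} gives $P_t-P_{t-1}=F(\h\te_t)$, where
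\[
F=(\Delta_z^i)^2-V_i(z)+\nabla V_i(z)\cdot\xi_t+\frac1nQ_i(\xi_t).
\]
By \eqref{eq:implicit}, $F-\E F$ is $i$-fair. Thus the attack has no effect on the conditional mean of this increment. Using $\E\xi_t=0$ and \eqref{eq:close},
\[
\E[P_t-P_{t-1}\mid h_{t-1}]=\frac1n\,\E_pQ_i(\xi_t)\le\frac{\kappa_i}n+Cn^{-4/3}.
\]
Consequently,
\begin{equation}\label{eq:stopped}
\E P_\tau\le V_iT+\kappa_i\log T+C .
\end{equation}

It remains to compare the expected sum of $(\Delta_t^i)^2$ over the last $n=T-\tau$ periods, given $h_\tau$, with the term $nV_i(z_\tau)$ in $P_\tau$. If nobody is blamed, that sum is bounded. If another agent is blamed, it is at most $(V_i-\eta)n+C$ by \eqref{eq:fallback}. Since $\|z_\tau\|\le Cn^{-1/3}$, we have $nV_i(z_\tau)\ge V_in-Cn^{2/3}$, so the excess is again bounded by a constant.

If $i$ is blamed, the sum is at most $Cn$. By \eqref{eq:fair}, his stopped account $M^i_{t\wedge\tau}$ is a martingale, and its increments are bounded by $C/(T-t)$. Up to time $T-n$, the squares of these bounds sum to at most $C/n$. By the Azuma--Hoeffding inequality, $i$ is blamed at time $T-n$ with probability at most $2N\exp(-cn^{1/3})$. As $\sum_nn\exp(-cn^{1/3})<\infty$, this case also contributes a bounded amount. Together with \eqref{eq:stopped} and \eqref{eq:R}, this proves (i).

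\medskip
(ii) Here the graph need not be connected. For functions $v_1,\dots,v_N:\Te\to(-1,\infty)$, let
\[
\psi(v)=\min_\Delta\ \E\sum_i(1+v_i)(\Delta^i)^2,
\]
where $\Delta$ ranges over the splits of $w-\E w$. This is the minimum of a positive definite quadratic form on a fixed affine space, so it is smooth in $v$. Taylor's formula and the envelope theorem give
\begin{equation}\label{eq:taylor}
\psi(v)\ge V+\sum_i\E[v_i(\Delta_0^i)^2]+\psi_2(v)-C\|v\|^3
\end{equation}
near $0$, where $\psi_2$ is the quadratic Taylor term. Since $\psi\ge0$, enlarging $C$ makes \eqref{eq:taylor} valid for all $v$. For a constant vector $z$, Lemma~\ref{lem:weighted} gives
\[
\psi(z)=\sum_A\frac{m_A}{\sum_{i\in A}(1+z_i)^{-1}}=V+\sum_iV_iz_i-z^\top Lz+O(\|z\|^3).
\]
Thus $\psi_2(z)=-z^\top Lz$.

Let $k_t=T-t+k_*$, where $k_*\ge2+2\|\zeta\|$ is a fixed integer. Consider the attack on $i$ in which the others give $\h\te_t$ the distribution $(1+\zeta_i/k_t)p$, independently over time. They can do so because $\zeta_i\in\Z_i$. Relative to truthful reporting, the density of $h_t$ under this attack is
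\[
\Lambda_t^i=\prod_{s\le t}\Big(1+\frac{\zeta_i(\h\te_s)}{k_s}\Big).
\]
From here on, expectations are taken under truthful reporting. By \eqref{eq:R},
\begin{equation}\label{eq:lower}
\sum_iR^i\ge\sum_{t=1}^T\E\sum_i\Lambda_t^i(\Delta_t^i)^2 .
\end{equation}

Fix $t$, and write $k=k_t$ and $z_i=\Lambda_{t-1}^i-1$. Given $h_{t-1}$, we have $\Lambda_t^i=1+v_i(\h\te_t)$ with $v_i=z_i+(1+z_i)\zeta_i/k$. So the $t$-th term of \eqref{eq:lower} is at least $\E\psi(v)$. Appendix~\ref{app:moments} shows that
\begin{equation}\label{eq:moments}
\E z=0,\qquad\E[z^\top Lz]\le\frac\kappa k+O(k^{-2}),\qquad\E\|z\|^4=O(k^{-2}).
\end{equation}
By \eqref{eq:kappa2}, the linear term of \eqref{eq:taylor} has mean $2\kappa/k$. Since $\|v-z\|\le C(1+\|z\|)/k$, both $\E|\psi_2(v)-\psi_2(z)|$ and $\E\|v\|^3$ are $O(k^{-3/2})$. Therefore
\[
\E\psi(v)\ge V+\frac{2\kappa}k-\frac\kappa k-Ck^{-3/2}.
\]
Summing over $t$ gives (ii).

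\medskip
(iii) Under sym-GUM, $R^i=T\,\E\max\cE_i(\Delta_0^i)^2$, where the maximum is over the private types of the others. By full support, this exceeds $V_iT$ unless $\cE_i(\Delta_0^i)^2$ depends only on $\te^0$, that is, unless $\Pi_i(\Delta_0^i)^2=0$. By \eqref{eq:foc}, the latter holds for every $i$ exactly when $\kappa=0$. Finally, $R_T^*\ge VT$ because truthful reporting is one of the attacks.
\end{proof}

\section{A Single Period}

If the splits of a rule in a repeated problem do not depend on past reports, then \eqref{eq:R} separates over the periods and $\sum_iR^i\ge TR_1^*$. We now determine how large $R_1^*$ can be. \textbf{In this section and in Appendix~\ref{app:kkl}, all constants are absolute.}

For $f:\Te\to\R$, let
\[
I_i(f)=\E\sqrt{\cE_i(f-\cE_if)^2},\qquad I(f)=(I_1(f),\dots,I_N(f)).
\]

\begin{Lemma}[Duality]\label{lem:dual}
Suppose that there is no public state, and let $B>0$. Then $R_1^*\le B^2$ if and only if $\Cov(w,f)\le B\,|I(f)|$ for every $f$.
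\end{Lemma}
\begin{proof}
Let $\mathcal K$ be the set of sums $\sum_i\Delta^i$ with $\cE_i\Delta^i=0$ and $\sum_i\max\cE_i(\Delta^i)^2\le B^2$. It is compact and convex, and $R_1^*\le B^2$ means that $w-\E w\in\mathcal K$. If $\cE_i\Delta^i=0$ and $\cE_i(\Delta^i)^2\le d_i^2$ with $d_i\ge0$, then Cauchy--Schwarz gives $\E[\Delta^if]\le d_iI_i(f)$. Equality is attained by normalizing $f-\cE_if$ separately for each profile of the other types. Maximizing over $|d|\le B$ gives $\max_{g\in\mathcal K}\E[gf]=B|I(f)|$. The separation theorem completes the proof.
\end{proof}

\begin{Lemma}[An influence inequality in $L^1$]\label{lem:kkl}
On a product of $N\ge2$ finite probability spaces, every real function $f$ satisfies
\[
\E|f-\E f|\le C\,\frac{\sqrt N}{\log N}\,|I(f)| .
\]
\end{Lemma}
\begin{proof}
See Appendix~\ref{app:kkl}.
\end{proof}

\begin{Theorem}[The worst case for one period]\label{thm:static}
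Let $N\ge2$. Every repeated problem with full support and $0\le w\le1$ has $V\le1/4$ and $R_1^*\le CN/\log^2N$. For each $N\ge2$, some such problem has $R_1^*\ge cN/\log^2N$.
\end{Theorem}
\begin{proof}
First, $V\le\sum_Am_A=\Var(w)\le1/4$. Without a public state, $\Cov(w,f)\le\E|f-\E f|$, so the upper bound follows from Lemmas~\ref{lem:dual} and~\ref{lem:kkl}. With a public state, apply this for each value of $\te^0$ and give $w_\emptyset-\E w$ to one agent. This adds at most $1/4$.

The lower bound uses the tribes function of \citet{BL}. Let $k$ be the largest integer with $k2^k\le N$, and form $2^k$ disjoint teams of $k$ agents. Types are fair bits, and a decision selects one team or none. A member of the selected team receives $1/k$ if his type is $1$, and $-1$ otherwise. All other payoffs are zero. Then $w=1$ if some team has only types $1$, and $w=0$ otherwise.

The probability that $w=0$ is $(1-2^{-k})^{2^k}\in[1/4,1/2]$, so $\Var(w)\ge3/16$. An agent's type matters only if all his teammates have type $1$. Hence $I_i(w)\le2^{-k}$ for team members, and $I_i(w)=0$ for the rest. Lemma~\ref{lem:dual} with $f=w$ gives $R_1^*\ge(3/16)^2\,2^k/k$. Since $N\le4k2^k$ and $k\le\log_2N$, the claim follows.
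\end{proof}

When this last problem is repeated, every rule whose splits ignore the past has total guaranteed variance at least $cTN/\log^2N$. Adaptive sym-GUM guarantees at most $T/4+O_N(\log T)$.

\appendix
\section{Supplementary calculations}

\subsection{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

Let $W_n(\te)$ be the optimal expected total payoff from state $\te$, counting the current period and $n$ further ones. By full support, an efficient policy is optimal after every history. So $D_t$ is $W_{T-t}(\h\te_t)$ minus its anticipated mean. For $n>t_0$, eventual stationarity gives $W_n(\sigma)=w(\sigma)+\E_\sigma W_{n-1}$, that is,
\[
(W_n-b)(\sigma)=\overline w+\E_\sigma[W_{n-1}-b].
\]
With $\gamma=\min_{\sigma,\te}p_\sigma(\te)>0$, this implies $\osc(W_n-b)\le(1-\gamma)\osc(W_{n-1}-b)$.

Thus for $t\le T-t_0$ the two models have the same transitions, and the maximum norms of the differences between their surprises have a bounded sum. Every function $g$ with mean zero has the split $\Gamma_i^\I g+\frac1N\cE_\I g$, whose terms are bounded by $3\|g\|$. To move a splitting rule from either model to the other, add these splits of the differences for $t\le T-t_0$, and use these splits of the whole surprises, which are bounded, in the last $t_0$ periods. By \eqref{eq:R} and Minkowski's inequality, each $\sqrt{R^i}$ grows by at most a constant. \qed

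\subsection{Existence of the limit \eqref{eq:rho}}\label{app:limit}

Let $\beta_n=\B_\lambda^n0$, and let $\gamma$ be as above. Take states $\sigma,\sigma'$ and a tilt $q$ that attains $\beta_n(\sigma)$. Let $q'$ be the tilt at $\sigma'$ that induces the same conditional distribution of $\te^K$ given $\te^0$. Then $q'p_{\sigma'}\ge\gamma\,qp_\sigma$. Since the rewards \eqref{eq:phi} are bounded,
\[
\beta_n(\sigma)-\beta_n(\sigma')\le C+(1-\gamma)\osc\beta_{n-1}.
\]
Hence $\osc\beta_n$ is bounded. Also $\beta_{n+m}\le\beta_n+\max\beta_m$, so $\max\beta_n$ is subadditive and $\max\beta_n/n$ converges.

\subsection{The estimates \eqref{eq:moments}}\label{app:moments}

The factors of $\Lambda^i=\Lambda_{t-1}^i$ are independent and have mean $1$, so $\E z=0$. Let $\Sigma=\sum_{s<t}k_s^{-2}$. We have $\Sigma\le1/k$ and $\sum_{s<t}k_s^{-3}\le k^{-2}$. Therefore
\[
\E[z_iz_j]=\prod_{s<t}\Big(1+\frac{\E[\zeta_i\zeta_j]}{k_s^2}\Big)-1=\Sigma\,\E[\zeta_i\zeta_j]+O(k^{-2}),
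\]
and \eqref{eq:kappa2} gives $\E[z^\top Lz]=\Sigma\kappa+O(k^{-2})$. Similarly, for $0\le m\le4$,
\[
\E(\Lambda^i)^m=1+\binom m2\Sigma\,\E\zeta_i^2+O(k^{-2}).
\]
Substitute this into $\E z_i^4=\sum_m(-1)^m\binom4m\E(\Lambda^i)^m$. The main terms form a quadratic polynomial in $m$, so they cancel, and $\E z_i^4=O(k^{-2})$.

\subsection{Proof of Lemma~\ref{lem:kkl}}\label{app:kkl}

Let $\Ent$ be the binary entropy function. We use the following result of \citet[Proposition~4 of the arXiv version]{Keller}. If $g:[0,1]^N\to\{0,1\}$ is measurable and $\E\Ent(\cE_ig)\le\delta$ for every $i$, then
\begin{equation}\label{eq:keller}
\sum_i\E\Ent(\cE_ig)\ge c\Var(g)\log(1/\delta).
\end{equation}
It applies to finite product spaces through step functions.

For a level $a\in\R$, let $g_a=\mathbf 1\{f>a\}$ and $J_i(a)=\E\Ent(\cE_ig_a)$. For an independent copy $f'$ of $f$,
\begin{equation}\label{eq:levels}
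\E|f-\E f|\le\E|f-f'|=2\int\Var(g_a)\,da .
\end{equation}
Fix all coordinates except the $i$-th, and let $m$ and $d$ be the resulting mean and standard deviation of $f$. Chebyshev's inequality and the bound $\Ent(x)=\Ent(1-x)\le Cx^{2/3}$ give $\Ent(\cE_ig_a)\le C\min\{1,(d/|a-m|)^{4/3}\}$. The integral of this over $a$ is at most $Cd$. Hence
\begin{equation}\label{eq:J}
\int J_i(a)\,da\le C\,I_i(f).
\end{equation}

Let $\delta=N^{-1/8}$, and call a level \emph{flat} if $J_i(a)\le\delta$ for every $i$. By \eqref{eq:keller} and \eqref{eq:J}, the flat levels contribute to \eqref{eq:levels} at most
\[
\frac C{\log N}\sum_iI_i(f)\le\frac{C\sqrt N}{\log N}\,|I(f)| .
\]

At any other level, some coordinate has large influence. This coordinate may vary with the level, but a short list of coordinates serves for all levels. Indeed, $|\Ent(x)-\Ent(y)|\le\Ent(|x-y|)\le2\sqrt{|x-y|}$, and the functions $g_a$ decrease in $a$. So Jensen's inequality gives
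\[
|J_i(a)-J_i(a')|\le2\sqrt{|\E g_a-\E g_{a'}|}.
\]
Partition $[0,1]$ into $\lceil16/\delta^2\rceil$ intervals of length at most $\delta^2/16$, and group the levels by the interval that contains $\E g_a$. If a group contains a level with $J_i(a)>\delta$, then $J_i>\delta/2$ on the whole group. By \eqref{eq:J}, the group has Lebesgue measure at most $C|I(f)|/\delta$. The levels that are not flat therefore contribute at most $C\delta^{-3}|I(f)|=CN^{3/8}|I(f)|$. Since $N^{3/8}\le C\sqrt N/\log N$, the lemma follows. \qed

\begin{thebibliography}{99}\small

\bibitem[{arXiv:2612.46168}(2026)]{Noisy}
arXiv:2612.46168. The cost of incentives in sequential allocation with noisy feedback. Preprint.

\bibitem[Balseiro et~al.(2019)]{BGS}
Balseiro, S.~R., H.~Gurkan, and P.~Sun (2019). Multiagent mechanism design without money. \emph{Operations Research} 67, 1417--1436.

\bibitem[Ben-Or and Linial(1985)]{BL}
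Ben-Or, M. and N.~Linial (1985). Collective coin flipping, robust voting schemes and minima of Banzhaf values. In \emph{Proc.\ 26th FOCS}, 408--416.

\bibitem[Blackwell(1956)]{Blackwell}
Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics} 6, 1--8.

\bibitem[Blanchard and Jaillet(2024)]{BJ}
Blanchard, M. and P.~Jaillet (2024). Near-optimal mechanisms for resource allocation without monetary transfers. arXiv:2408.10066.

\bibitem[Csóka(2025)]{PriorFree}
Csóka, E. (2025). Prior-free collusion-proof dynamic mechanisms. arXiv:2511.15727.

\bibitem[Csóka et~al.(2024)]{CLRT}
Csóka, E., H.~Liu, A.~Rodivilov, and A.~Teytelboym (2024). A collusion-proof efficient dynamic mechanism. Working paper.

\bibitem[Csóka et~al.(2025)]{GUE}
Csóka, E., A.~Pongrácz, and A.~Rodivilov (2025). Guaranteed Utility Equilibrium. Working paper.

\bibitem[Csóka and Viczián(2026)]{CV}
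Csóka, E. and M.~Viczián (2026). Risk-minimizing GUE-implementations of truthful reporting in a dynamic social choice problem. arXiv:2610.10456.

\bibitem[Fudenberg and Levine(1994)]{FL}
Fudenberg, D. and D.~K. Levine (1994). Efficiency and observability with long-run and short-run players. \emph{Journal of Economic Theory} 62, 103--135.

\bibitem[Hoeffding(1948)]{Hoeffding}
Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics} 19, 293--325.

\bibitem[Hörner et~al.(2011)]{HSTV}
Hörner, J., T.~Sugaya, S.~Takahashi, and N.~Vieille (2011). Recursive methods in discounted stochastic games: An algorithm for $\delta\to1$ and a folk theorem. \emph{Econometrica} 79, 1277--1318.

\bibitem[Kahn et~al.(1988)]{KKL}
Kahn, J., G.~Kalai, and N.~Linial (1988). The influence of variables on Boolean functions. In \emph{Proc.\ 29th FOCS}, 68--80.

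\bibitem[Kalai and Samet(1987)]{KS}
Kalai, E. and D.~Samet (1987). On weighted Shapley values. \emph{International Journal of Game Theory} 16, 205--222.

\bibitem[Keller(2011)]{Keller}
Keller, N. (2011). On the influences of variables on Boolean functions in product spaces. \emph{Combinatorics, Probability and Computing} 20, 83--102. arXiv:0905.4216.

\end{thebibliography}

\end{document}
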